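\documentclass{llncs}

\usepackage[british]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cl{\mathsf{cl}}
\newcommand\sel{\mathsf{sel}}
\newcommand\lin[1]{\langle #1\rangle}
\newcommand\Shift{\textsf{Shift}}
\newcommand\Spend{\textsf{Spend}}
\newcommand\Close{\textsf{Close}}
\newcommand\PP{\mathcal{P}}
\newcommand\Args{\mathcal{A}}

\begin{document}

\title{Rigid $E$-unification modulo linear rational arithmetic is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  In proof search with meta-variables, a branch is closed by finding
  terms that make its literals contradictory. For equality and
  uninterpreted functions this is rigid $E$-unification, which is
  NP-complete. This paper treats their combination with linear
  rational arithmetic, where the terms sought may mix linear operations
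  and uninterpreted functions to any depth. We prove that closing one
  branch is decidable, and PSPACE-complete. The upper bound allows
  inequalities, eigenvariable dependencies, and Horn clauses whose
  premisses are equations or uninterpreted atoms. It therefore also
  decides whether a given number of instances of such clauses can be
  contradictory. The lower bound needs only equations, with the
  signature part of the input. Over the integers, and with
  eigenvariable dependencies, closing one branch is undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Goal-directed provers postpone the instantiation of quantifiers by
means of meta-variables. The postponed work is done at the leaves, where
a \emph{background reasoner} must find a \emph{refuter}: an
instantiation under which a set of literals is inconsistent with the
theory~\cite{Beckert99}. For equality with uninterpreted functions this
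task is \emph{rigid $E$-unification}. Gallier, Narendran, Plaisted and
Snyder proved it NP-complete~\cite{GNPS90}. Degtyarev and Voronkov
proved that finding one refuter for several branches is
undecidable~\cite{DV96}.

Rouhling, Farooque, Graham-Lengrand, Mahboubi and Notin~\cite{RFGMN15}
axiomatise what proof search requires of a background reasoner. Their
sequential calculus visits the leaves in turn and draws a \emph{stream}
of constraints from each. Equality enters through rigid $E$-unification,
and linear arithmetic through quantifier elimination. They leave open
how such reasoners can be combined. For arithmetic together with
uninterpreted functions, their general method is to enumerate
instantiations and test each one. This does not terminate on a branch
that has meta-variables but no refuter.

This paper gives a decision procedure for that combination, when the
arithmetic is over the rationals. The main result
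(Theorem~\ref{th:main}) is that \emph{the existence of a refuter for one
  branch, modulo linear rational arithmetic with uninterpreted symbols,
  is PSPACE-complete}. No bound is placed on the instantiating terms. To
our knowledge, decidability was not known. The procedure also applies to
Horn clauses whose premisses are equations or uninterpreted atoms, so it
decides whether a given number of instances of such clauses suffices for
a contradiction.

The complexity comes from the interaction of the two theories: the
problem is in NP without arithmetic~\cite{GNPS90}, and also without
uninterpreted functions (Proposition~\ref{prop:np}). So unless
$\mathrm{NP}=\mathrm{PSPACE}$, the two reasoners cannot be combined by
guessing polynomially much shared information, as is done for
satisfiability~\cite{NO79} and for unification~\cite{BS96}.

Sect.~\ref{sec:problem} defines the problem and gives examples.
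Sect.~\ref{sec:system} presents a sound and complete calculus that
manipulates linear forms instead of terms. Sect.~\ref{sec:finite} shows
that finitely many forms suffice, which gives the upper bound.
Sect.~\ref{sec:lower} gives the matching lower bound, and shows that the
problem with eigenvariable dependencies is undecidable over the
integers. Sect.~\ref{sec:search} draws consequences for proof search,
and Sect.~\ref{sec:related} discusses related works. The longer proofs
are in Appendix~\ref{app:proofs}.

\section{Refuters and examples}\label{sec:problem}

Terms are built from variables, rational constants, addition,
multiplication by rational constants, and \emph{free} (uninterpreted)
function symbols. Atoms have the form $s=t$, $s\leq t$, or $p(\bar t)$
with $p$ a free predicate symbol. A literal is an atom or its negation.
Satisfiability and entailment ($\models$) refer to $\Q$, with arbitrary
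values for the variables and free symbols. Using the reals gives the
same notions on quantifier-free formulae. The signature is part of the
input, and numbers are written in binary.

As in~\cite{RFGMN15}, a meta-variable may depend only on the
eigenvariables introduced before it. We record this by a number.

\begin{definition}[Instantiation]
  A \emph{domain} consists of eigenvariables $y_1,\ldots,y_n$ and
  meta-variables $X_1,\ldots,X_m$, each $X_i$ having a \emph{level}
  $\ell_i\in\{0,\ldots,n\}$. A term is \emph{ground} if its only
  variables are eigenvariables. Its level is the largest $j$ such that
  $y_j$ occurs in it, or $0$ if there is none. An \emph{instantiation}
  $\rho$ maps each $X_i$ to a ground term of level at most $\ell_i$.
\end{definition}

\begin{definition}[Horn problem, refuter]\label{def:problem}
  A \emph{Horn clause} is an implication
  $A_1\wedge\cdots\wedge A_k\rightarrow L$, where each $A_j$ is an
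  equation or an atom $p(\bar t)$, and $L$ is any literal. A \emph{Horn
    problem} is a domain with a finite set $\mathcal C$ of Horn clauses
  over its variables. It is a \emph{branch} if $k=0$ in every clause. A
  \emph{refuter} is an instantiation $\rho$ such that $\rho(\mathcal C)$
  is unsatisfiable.
\end{definition}

Meta-variables are rigid: each receives a single value, shared by all
clauses. In particular, a rigid $E$-unifier of $s$ and $t$ is a refuter
of the branch $E\cup\{s\neq t\}$.

\begin{example}[Dependencies]
  Take the literals $y_1=2y_2$ and $X\leq f(y_2)$, with $X$ of level
  $1$. The term $f(y_2)+1$ is not allowed for $X$, but
  $X\mapsto f(\frac12 y_1)+1$ is a refuter. So the hypotheses affect
  which values a meta-variable can reach.
\end{example}

\begin{example}[Cancellation]\label{ex:cancel}
  The single equation $g(X_2-f(X_1))=X_1$ has the refuter
  \[X_1\mapsto g(0)-1,\qquad X_2\mapsto f(g(0)-1),\]
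  which turns it into an equivalent of $g(0)=g(0)-1$. Each free symbol
  occurs once on this branch, so there are no two applications to
  unify. The refuter uses subtraction to cancel the dependency of the
  argument of $g$ on $X_1$.
\end{example}

\section{A system for closing branches}\label{sec:system}

From now on we fix a Horn problem. We write $\lin{\cdots}$ for linear
span over $\Q$.

\subsection{Flattening}

Replace each $X_i$ by a fresh variable $x_i$. Working from the inside
out, replace each distinct subterm with a free head symbol by a fresh
variable $v$, and record a \emph{definition} $v=f(\bar u)$. Replace each
distinct atom $p(\bar u)$ by $v=0$ with $v$ fresh, recording no
definition. Let $F$ be the set of definitions. Let $\Omega$ be the
vector space whose basis consists of $1$, the $y_j$, and all the fresh
variables. Its elements are called \emph{forms}; the arguments $\bar u$
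are tuples of forms.

Whenever $v$ and $v'$ stand for the same function or predicate symbol,
applied to $\bar u$ and $\bar u'$, add Ackermann's clause
$\bar u=\bar u'\rightarrow v=v'$~\cite{Ackermann54}. Finally, split a
conclusion $s=0$ into $s\geq0$ and $-s\geq0$, split a conclusion $s>0$
into $s\geq0$ and $s\neq0$, and turn a conclusion $s\neq0$ into an extra
premiss $s=0$ with conclusion $-1\geq0$. In polynomial time we obtain a
set $H$ of clauses
\[s_1=0\wedge\cdots\wedge s_k=0\ \rightarrow\ s\geq0
  \qquad(s_1,\ldots,s_k,s\in\Omega).\]

\begin{lemma}\label{lem:flat}
  An instantiation $\rho$ is a refuter if and only if the set
  $H\cup F\cup\{x_i=\rho(X_i)\mid 1\leq i\leq m\}$ is unsatisfiable.
\end{lemma}
\begin{proof}
  A model of $\rho(\mathcal C)$ extends to the fresh variables, those
  for atoms taking the value $0$ if the atom is true and $1$ otherwise.
  Conversely, in a model of the flattened set, Ackermann's clauses allow
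  us to interpret the free predicates so that each $p(\bar u)$ agrees
  with its equation $v=0$. \qed
\end{proof}

We use two finite sets of forms. The set $\PP$ consists of $1$ and the
forms occurring in the clauses of $H$. The set $\Args$ consists of
$x_1,\ldots,x_m$ and the arguments of the definitions in $F$. For
$S\subseteq\PP$, put $H_S=H\cup\{s=0\mid s\in S\}$, and let
\begin{itemize}
\item $E_S$ be the span of $\{s\in\PP\mid H_S\models s=0\}$;
\item $K_S$ be the set of non-negative combinations of
  $\{s\in\PP\mid H_S\models s\geq0\}$.
\end{itemize}

\subsection{Definition of the Calculus}

By Lemma~\ref{lem:flat}, a meta-variable gives us the right to assert
one equation $x_i=t$, for a term $t$ of our choice. The calculus keeps
track of such rights, and exchanges them for rights concerning other
forms.

\begin{definition}[Tokens and states]
  A \emph{token} is a pair $(b,\ell)$ of a form and a level. A
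  \emph{state} $(S;\beta)$ consists of $S\subseteq\PP$ and a finite
  multiset $\beta$ of tokens. A \emph{solution} assigns to each token
  $(b_i,\ell_i)$ of $\beta$ a ground term $t_i$ of level at most
  $\ell_i$, so that $H_S\cup F\cup\{b_i=t_i\}_i$ is unsatisfiable. The
  state is \emph{closed} if $H_S$ is unsatisfiable. The \emph{initial
    state} has $S=\emptyset$ and the tokens $(x_i,\ell_i)$.
\end{definition}

The solutions of the initial state are thus the refuters. The next
definition collects forms whose value can be expressed by a ground term,
whatever terms are chosen for the tokens.

\begin{definition}[Closure]
  The space $\cl_\ell(S;\beta)$ is the least subspace of $\Omega$ that
  \begin{itemize}
  \item contains $E_S$, $1$, $y_1,\ldots,y_\ell$, and the form of each
    token of $\beta$ of level at most $\ell$;
  \item contains $v$ whenever $v=f(\bar u)$ is in $F$ and it contains
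    every form in $\bar u$.
  \end{itemize}
\end{definition}

The rules are given in Fig.~\ref{fig:rules}. In \Shift, the closure is
computed without the token being changed; this plays the part of the
occurs check. \Spend\ uses a token to assert $b=0$, which may activate
clauses. \Close\ uses it to assert $b=-1$, which contradicts $b\geq0$.

\begin{figure}[t]
  \[
  \boxed{\begin{array}{l@{\quad}l@{\quad}l}
    \Shift & (S;\beta,(b,\ell))\longrightarrow(S;\beta,(cb+e,\ell'))
           & \mbox{if } c\in\Q\setminus\{0\},\ \ell'\leq\ell,\\
           & & \mbox{and } e\in\cl_\ell(S;\beta)\\[4pt]
    \Spend & (S;\beta,(b,\ell))\longrightarrow(S\cup\{b\};\beta)
           & \mbox{if } b\in\PP\\[4pt]
    \Close & (S;\beta,(b,\ell))\longrightarrow(S\cup\{1\};\beta)
           & \mbox{if } b\in K_S
  \end{array}}
  \]
  \caption{The token calculus}\label{fig:rules}
\end{figure}

Call a state \emph{redundant} if it can be written $(S;\beta,(b,\ell))$
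with $b\in\cl_\ell(S;\beta)$. That token can then be shifted to
$0\in K_S$, after which \Close\ applies.

\begin{example}
  In Example~\ref{ex:cancel} the definitions are $v=f(x_1)$ and
  $v'=g(x_2-v)$, and $E_\emptyset=\lin{v'-x_1}$. Since $v$ is in the
  closure of the token $x_1$, we may shift $x_2$ to $x_2-v$. The closure
  of this new token contains $v'$, hence $x_1$. So the state has become
  redundant.
\end{example}

\subsection{Soundness and Completeness}

\begin{theorem}[Soundness and completeness]\label{th:complete}
  A state has a solution if and only if a closed state can be reached
  from it.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:complete}. \qed
\end{proof}

A solution may contain any number of applications of free symbols that
do not occur in the problem, whereas the calculus never leaves $\Omega$.
The completeness proof orders these applications and looks at the
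greatest one in each term. If these behave as independent variables,
every asserted equation can be satisfied by choosing their values.
Otherwise some rule simplifies the solution.

\section{Making the search finite}\label{sec:finite}

Theorem~\ref{th:complete} does not yet give an algorithm, since \Shift\
can produce infinitely many forms. We now restrict tokens to the finite
set $\Args$.

\begin{definition}[Basic steps]
  A \emph{basic step} is either a \Shift\ whose resulting form is in
  $\Args$, or an arbitrary \Shift\ followed at once by \Spend\ or
  \Close\ on the same token.
\end{definition}

\begin{theorem}[Completeness of basic steps]\label{th:basic}
  If a closed state can be reached from the initial state, then one can
  be reached by basic steps.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:basic}. \qed
\end{proof}

The proof follows an arbitrary derivation and records in a list the
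arguments of the definitions that it uses. A greedy basis of this list
is a multiset of tokens with forms in $\Args$. Each insertion into the
list changes that basis by at most one basic step.

\begin{corollary}[Upper bound]\label{cor:upper}
  Whether a Horn problem has a refuter is decidable in polynomial space.
  If it has one, a refuter with shared subterms can be computed in
  exponential time.
\end{corollary}
\begin{proof}
  By Lemma~\ref{lem:flat} and Theorems~\ref{th:complete}
  and~\ref{th:basic}, we must decide whether basic steps lead from the
  initial state to a closed one. Every state on the way consists of a
  subset of $\PP$ and at most $m$ elements of
  $\Args\times\{0,\ldots,n\}$, so it has polynomial size.

  Each clause of $H_S$ is a disjunction of linear disequations and at
  most one other linear relation. Satisfiability of sets of such clauses
  is decidable in polynomial time~\cite{JB98}. So we can test whether a
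  state is closed, and compute generators for $E_S$, $K_S$ and the
  closures. Whether there are $c\neq0$ and $e\in\cl_\ell(S;\beta)$ with
  $cb+e$ equal to a given form, or lying in $K_S$, is decided by two
  linear programs, one for each sign of $c$. Basic steps can therefore
  be checked in polynomial time. Guessing them one at a time and
  applying Savitch's theorem gives the first claim.

  For the second, find a path by exhaustive search and read it backwards
  as in the soundness proof. Each step adds polynomially many nodes,
  with coefficients of polynomial size. \qed
\end{proof}

\begin{proposition}\label{prop:np}
  For Horn problems containing no free function symbol, the existence
  of a refuter is in NP.
\end{proposition}
\begin{proof}
  Here $F=\emptyset$. A \Shift\ that keeps the level leaves every space
  $\cl_\ell(S;\beta)$ unchanged. Conversely, two non-redundant states
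  with the same $S$ and the same spaces are connected by \Shift\ steps.
  Indeed their tokens of level $\ell$ are two bases of the same quotient
  space, and Gaussian elimination turns one into the other.

  Now cut a basic derivation at its first redundant or closed state. At
  most $m(n+1)$ of its steps lower or remove a token. Guess these steps
  and the last one. For each omitted stretch, check that its two ends
  are non-redundant and have the same $S$ and the same spaces. \qed
\end{proof}

\section{Lower bounds}\label{sec:lower}

With free functions, one \Shift\ can enable another and disable a third.
We use this to simulate the following problem, which Gopalan, Kolaitis,
Maneva and Papadimitriou proved PSPACE-complete~\cite{GKMP09}: given a
3-CNF formula and two satisfying assignments, is there a path of
satisfying assignments between them that changes one variable at a time?

\begin{theorem}[Complexity of closing a branch]\label{th:main}
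  Modulo linear rational arithmetic with free symbols, the existence of
  a refuter is PSPACE-complete, both for branches and for Horn problems.
  It is PSPACE-hard already for branches that consist of equations and
  have no eigenvariables.
\end{theorem}
\begin{proof}
  Membership is Corollary~\ref{cor:upper}. For hardness, see
  Appendix~\ref{app:hard}. \qed
\end{proof}

A refuter given with shared subterms can be checked in polynomial time,
by flattening and~\cite{JB98}. So unless $\mathrm{NP}=\mathrm{PSPACE}$,
no polynomial bounds the size of the smallest refuter.

The upper bound depends on working over $\Q$. Over $\Z$, a bounded
eigenvariable makes one branch behave like several.

\begin{theorem}[Integers]\label{th:int}
  If terms have integer coefficients and are interpreted in $\Z$, it is
  undecidable whether a branch has a refuter. This holds with two binary
  free function symbols, four eigenvariables, and meta-variables of
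  levels $1$ and $2$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:int}. \qed
\end{proof}

\section{Application to proof search}\label{sec:search}

In the calculi of~\cite{RFGMN15}, an instantiation makes a leaf valid
exactly when it refutes the negations of the literals of that leaf. For
a theory with decidable ground validity, their Example~3 obtains a
stream of constraints by enumerating these instantiations. The defect of
that stream is that a request for its next element may never return. For
our theory this defect can be removed.

\begin{corollary}[Productive streams]
  Modulo linear rational arithmetic with free symbols, the refuters of a
  branch that extend a given partial instantiation can be listed by a
  stream in which every request terminates, either with a new refuter or
  with the correct report that none remains.
\end{corollary}
\begin{proof}
  Apply the partial instantiation and run the procedure of
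  Corollary~\ref{cor:upper}. If the answer is negative the stream is
  empty. If it is positive and no meta-variable remains, the stream has
  one element. Otherwise there are infinitely many refuters, since $t$
  can be replaced by $t+0$, and enumeration always finds another. \qed
\end{proof}

The \emph{Herbrand skeleton problem} asks whether a given number of
instances of a formula suffices for a proof. For arbitrary formulae with
equality, it is undecidable for every positive number of
instances~\cite{VK95}. For Horn clauses it is decidable, even with
arithmetic built in.

\begin{corollary}[Horn skeletons]
  Given a conjunction $\varphi(\bar x)$ of Horn clauses in the sense of
  Definition~\ref{def:problem}, and a number $k$ in unary, it is
  PSPACE-complete to decide whether
  $\varphi(\bar t_1)\wedge\cdots\wedge\varphi(\bar t_k)$ is
  unsatisfiable for some tuples of ground terms
  $\bar t_1,\ldots,\bar t_k$.
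\end{corollary}
\begin{proof}
  Take $k$ copies of $\varphi$ with disjoint meta-variables and apply
  Corollary~\ref{cor:upper}. Hardness holds for $k=1$ by
  Theorem~\ref{th:main}. \qed
\end{proof}

For such axioms, which include all universally quantified equations,
iterative deepening on $k$ therefore terminates at every stage. It finds
a refutation with the fewest instances whenever a refutation by ground
instances exists.

\section{Related Works and Further Work}\label{sec:related}

The closest earlier result is the NP-completeness of rigid
$E$-unification~\cite{GNPS90}, a problem later recast in terms of
congruence closure by Tiwari, Bachmair and Ruess~\cite{TBR00}. Neither
work has a background theory besides equality. Beckert's mixed universal
and rigid $E$-unification~\cite{Beckert94} allows universally quantified
equations, and so can express linear laws. It is undecidable in general,
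since it contains ordinary $E$-unification.

Nelson and Oppen~\cite{NO79} combine theories in presence of hypotheses,
but without meta-variables. Baader and Schulz~\cite{BS96} combine them
in presence of meta-variables, but without hypotheses. Their linear
constant restrictions correspond to our levels. Theorem~\ref{th:main}
and Proposition~\ref{prop:np} show that having both features at once
raises the complexity from NP to PSPACE.

Other methods avoid the problem solved here. R\"ummer~\cite{Ruemmer08}
works with arithmetic constraints and uninterpreted predicates. Backeman
and R\"ummer~\cite{BR15} restrict each meta-variable to finitely many
terms. Neither method decides whether a given branch has a refuter among
all mixed terms. In SMT-solving, congruence closure with free
variables~\cite{BFR17} searches for conflicting instances modulo
equality, from ground hypotheses.

Several of our tools are borrowed. \Shift\ is a linear analogue of a
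Nielsen transformation, and the proof of Theorem~\ref{th:complete}
follows the pattern of Nielsen reduction in free groups~\cite{LS77}.
Lowering a level resembles pruning in unification under a mixed
prefix~\cite{Miller92}. The proof of Theorem~\ref{th:basic} rests on the
Steinitz exchange property. Encoding a bit by a token with two positions
is familiar from reconfiguration problems~\cite{HD05}.

Our results concern one branch or one Horn problem. They do not decide
the simultaneous closure of arbitrary branches, and the streams remain
infinite. We do not know whether decidability survives when satisfiability
is over $\Q$ but refuters must have integer coefficients, or when
arithmetic is replaced by an associative and commutative symbol. In both
cases the division by $c$ that justifies \Shift\ is unavailable.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection{Proof of Soundness and Completeness (Theorem~\ref{th:complete})}
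\label{app:complete}

Let $\Omega'$ be the space spanned by $\Omega$ and finitely many further
variables. We identify a valuation of the variables with a linear map
$\nu:\Omega'\to\Q$ such that $\nu(1)=1$.

\begin{lemma}[Generic valuation]\label{lem:generic}
  Assume that $H_S$ is satisfiable. Let $Z$ be a subspace such that
  $E_S\subseteq Z\subseteq\Omega$ and $Z\cap(\PP\cup K_S)\subseteq E_S$.
  For every finite $N\subseteq\Omega'\setminus Z$, some valuation
  satisfies $H_S$, vanishes on $Z$, and vanishes on no element of $N$.
\end{lemma}
\begin{proof}
  Let $I$ be the set of $s\in\PP$ such that $H_S\models s\geq0$ and
  $H_S\not\models s=0$. It contains $1$. A positive combination of a
  non-empty subset of $I$ belongs to $K_S$. It is not in $E_S$, since
  otherwise $H_S$ would force each summand to be zero. Hence it is not
  in $Z$.

  Gordan's theorem~\cite{Schrijver86} says that if no non-trivial
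  non-negative combination of finitely many rational vectors is zero,
  then some linear functional is positive on all of them. So the
  functionals on $\Omega'/Z$ that are positive on $I$ form a non-empty
  open set. Choose $\nu$ in it, outside finitely many hyperplanes, so
  that it is non-zero on $N\cup(\PP\setminus Z)$. Scale it so that
  $\nu(1)=1$.

  Since $S\subseteq E_S$, the map $\nu$ vanishes on $S$. Consider a
  clause of $H$, with conclusion $s\geq0$, whose premisses hold under
  $\nu$. Their forms lie in $Z\cap\PP\subseteq E_S$, so
  $H_S\models s\geq0$. Thus $s\in I$ or $s\in E_S$, and in both cases
  $\nu(s)\geq0$. \qed
\end{proof}

\subsubsection{Soundness.}
A closed state is solved by any choice of terms. We show that a solution
of the right-hand side of a rule yields a solution of its left-hand side.
For \Spend, give the removed token the term $0$. For \Close, give it the
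term $-1$.

For \Shift, let $t_i$ be the terms for the tokens $b_i$ of $\beta$, and
$t'$ the term for $cb+e$. Consider the forms $a$ such that
$H_S\cup F\cup\{b_i=t_i\}_i\models a=\tau$ for some ground term $\tau$ of
level at most $\ell$. They make up a subspace with both properties that
define $\cl_\ell(S;\beta)$. So there is such a term $\tau$ for $e$. Give
$b$ the term $\frac1c(t'-\tau)$, whose level is at most $\ell$. The
resulting equations entail $cb+e=t'$, and are therefore unsatisfiable.

\subsubsection{Completeness.}
Fix a solution. List the distinct subterms of its terms that have a free
head symbol as $w_1,\ldots,w_M$, by increasing level and, within a level,
by increasing size. We regard each $w_j$ as a new variable, which keeps
its level and has a definition $w_j=f_j(\bar r_j)$. The forms in
$\bar r_j$ involve only $1$, eigenvariables up to the level of $w_j$, and
$w_1,\ldots,w_{j-1}$. Let $G$ be the set of these definitions, and let
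$\Omega'=\Omega\oplus\lin{w_1,\ldots,w_M}$. We order $F\cup G$ with $F$
first and $G$ by index. These data stay fixed.

An \emph{annotation} of a state $(S;\beta)$ gives each token
$(b_i,\ell_i)$ a \emph{target} $t_i$, which is a linear combination of
variables $w_j$ of level at most $\ell_i$, so that
\[H_S\cup F\cup G\cup\{b_i=t_i\}_i\]
is unsatisfiable. We get an annotated state from the given solution by
using \Shift\ to move the constant and eigenvariable parts of each term
into its token. The \emph{lead} $h_i$ of a token is the largest $j$ such
that $w_j$ has a non-zero coefficient in $t_i$, or $0$ if $t_i=0$.

We prove, by induction on $\sum_i(h_i+1)$, that a closed state can be
reached from every annotated state. We may assume that $H_S$ is
satisfiable. By \Shift, we may also assume that each token with $h_i>0$
has the level of $w_{h_i}$ and that $w_{h_i}$ has coefficient $1$ in
$t_i$, and that each token with $h_i=0$ has level $0$. A smaller lead
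then implies a smaller or equal level. Put
\[Z=E_S+\lin{b_i\mid t_i=0}.\]

\paragraph{Case 1: two tokens have the same non-zero lead.}
They have the same level. Subtract one from the other by \Shift, and do
the same with their targets. One lead decreases.

\paragraph{Case 2: some $\lambda\in Z\cap(\PP\cup K_S)$ is not in $E_S$.}
Write $\lambda=cb_i+e$, where $t_i=0$, $c\neq0$, and $e$ is in the span
of $E_S$ and the other tokens with target $0$. Shift $b_i$ to $\lambda$.
If $\lambda\in K_S$, then \Close\ ends the derivation. Otherwise apply
\Spend. The set $H_{S\cup\{\lambda\}}$ and the remaining equations entail
$b_i=0$. So the remaining targets are an annotation, with one token
fewer.

\paragraph{Case 3: neither of the above.}
We define a linear map $\phi:\Omega'\to\Omega'$. It is the identity on
$\Omega$, and $\phi(w_j)$ is given by recursion on $j$. Say that $w_j$
\emph{collides} with an earlier definition $z=f_j(\bar u)$ if every
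component of $\phi(\bar r_j)-\phi(\bar u)$ is in $Z$.
\begin{itemize}
\item[(a)] If $w_j$ collides with some $z=f_j(\bar u)$, choose one and put
  $\phi(w_j)=\phi(z)$.
\item[(b)] Otherwise, if $j$ is the lead of a token $b_i$, with
  $t_i=w_j+r$, put $\phi(w_j)=b_i-\phi(r)$.
\item[(c)] Otherwise put $\phi(w_j)=w_j$.
\end{itemize}

We first show that $w_j$ collides for some lead $j>0$. Suppose not. Apply
Lemma~\ref{lem:generic}, where $N$ consists of the differences
$\phi(u)-\phi(u')$ outside $Z$, for $u$ and $u'$ arguments of
definitions in $F\cup G$. Let $\nu$ be the resulting valuation, and put
$\mu=\nu\circ\phi$. Then $\mu$ satisfies $H_S$, since it agrees with
$\nu$ on $\Omega$. It satisfies each $b_i=t_i$, because either
$\phi(t_i)=b_i$ by (b), or $t_i=0$ and $b_i\in Z$.

Next, take two definitions $z=f(\bar u)$ and $z'=f(\bar u')$ with
$\mu(\bar u)=\mu(\bar u')$, the second being the later. We show
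$\mu(z)=\mu(z')$ by induction on the position of the second. If it is in
$F$, this is one of Ackermann's clauses. If it is in $G$, then $z'$
collides, by the choice of $N$. So $\phi(z')=\phi(z'')$ for an earlier
definition $z''=f(\bar u'')$ with $\mu(\bar u'')=\mu(\bar u')$. Either
$z''$ is $z$, or $\mu(z'')=\mu(z)$ by induction. Hence the free symbols
can be interpreted so that $\mu$ satisfies $F\cup G$. This contradicts
the definition of an annotation.

So let $j>0$ be a lead such that $w_j$ collides, and let $(b,\ell)$ be
its token, with target $t$. Let $\beta'$ consist of the tokens with lead
less than $j$. Put $D=\cl_\ell(S;\beta')$. This space contains $Z$ and
the forms of all tokens of $\beta'$. Let $\Delta$ be $H_S\cup F\cup G$
together with the equations $b_i=t_i$ of the tokens of $\beta'$. It
entails that every form in $Z$ is zero. We claim that, for all $k\leq j$,
\[
  \phi(w_k)\in D\oplus\lin{w_1,\ldots,w_{j-1}}
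  \qquad\mbox{and}\qquad
  \Delta\models w_k=\phi(w_k).
\]
We use induction on $k$. In cases (b) and (c) we have $k<j$. Case (c) is
then immediate, and case (b) follows from the induction hypothesis
because the token concerned is in $\beta'$.

In case (a), let $z=f_k(\bar u)$ be the chosen definition. By the
induction hypothesis, $\Delta$ entails
$\bar r_k=\phi(\bar r_k)=\phi(\bar u)=\bar u$, and so it entails
$w_k=z=\phi(z)$. This is the second property. If the definition of $z$ is
in $G$, the first property holds by induction. Suppose it is in $F$. The
level of $w_k$ is at most $\ell$, so the components of $\phi(\bar r_k)$
lie in $D\oplus\lin{w_1,\ldots,w_{j-1}}$. So do those of $\bar u$, which
differ from them by elements of $Z$. Being in $\Omega$, the components of
$\bar u$ lie in $D$. Hence $\phi(w_k)=z\in D$, and the claim is proved.

It follows that $\phi(t)=e+t'$ with $e\in D$ and
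$t'\in\lin{w_1,\ldots,w_{j-1}}$, and that $\Delta\models t=e+t'$. Shift
$b$ to $b-e$ and give it the target $t'$. Under $\Delta$, which does not
use the equation of this token, the old and new equations are
equivalent. So we have an annotation in which one lead has decreased.
\qed

\subsection{Proof of Completeness for Basic Steps (Theorem~\ref{th:basic})}
\label{app:basic}

Call a state \emph{accessible} if basic steps lead to it from the
initial state. Assume that no accessible state is closed. Then no
accessible state is redundant, since one basic step closes a redundant
state. We show that arbitrary steps reach no closed state either.

\subsubsection{Lists.}
Fix $S\subseteq\PP$. For a finite sequence $L$ of tokens $(a_p,k_p)$
with non-decreasing levels $k_p$, put
\[L_p=E_S+\lin{1,y_1,\ldots,y_{k_p},a_1,\ldots,a_{p-1}}.\]
We call $L$ a \emph{list for $S$} if each entry is marked as one of the
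following:
\begin{itemize}
\item a \emph{request}, in which case $a_p\in\Args$;
\item a \emph{result}, in which case $F$ contains a definition
  $a_p=f(\bar u)$ with all of $\bar u$ in $L_p$.
\end{itemize}
A request is \emph{selected} if $a_p\notin L_p$. Let $\sel(L)$ be the
multiset of selected entries, and $\sel_{<p}(L)$ the multiset of those
before position $p$. An induction on $p$ gives
\begin{equation}\label{eq:span}
  L_p\subseteq\cl_{k_p}(S;\sel_{<p}(L)).
\end{equation}
Indeed each earlier $a_q$ is selected, or lies in $L_q$, or is a result
whose arguments lie in $L_q$.

A multiset $\beta$ \emph{covers} the request at position $p$ if
\[a_p\in L_p+\lin{b\mid(b,\ell)\in\beta,\ \ell\leq k_p}.\]
If $\beta$ covers all requests of $L$, then
\begin{equation}\label{eq:count}
  |\sel(L)|\leq|\beta|.
\end{equation}
To see this, choose for each selected $p$ a combination $g_p$ of the
forms of $\beta$ with $a_p-g_p\in L_p$. Then $g_p\notin L_p$, whereas
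$g_q\in L_p$ for every selected $q<p$. So the $g_p$ are linearly
independent. This argument remains valid if $E_S$ is replaced by a larger
subspace.

Say that a list $L$ for $S$ \emph{represents} $(S;\beta)$ if $\beta$
covers all its requests, $|\sel(L)|=|\beta|$, and $(S;\sel(L))$ is
accessible. Whether a state is closed depends only on $S$. So it
suffices to prove that every state reachable from the initial one is
represented by some list.

\subsubsection{Insertion.}
Suppose that $L$ represents $(S;\beta)$. Insert an entry $(a,k)$ at a
position consistent with its level, where it is either a legitimate
result or a request covered by $\beta$. We claim that the new list also
represents $(S;\beta)$.

We keep the old numbering for old entries. The space $L_p$ of each later
entry becomes $L_p+\lin a$. So results stay legitimate, requests stay
covered, and unselected requests stay unselected. Suppose that a selected
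entry $p$ becomes unselected. Then
\begin{equation}\label{eq:exchange}
  a=ca_p+e\qquad\mbox{with $c\neq0$ and $e\in L_p$.}
\end{equation}
The spaces after position $p$ therefore contained $a$ already, so at most
one entry is affected in this way.

If the new entry is a result, its arguments are in $L_p$. By
\eqref{eq:span} and \eqref{eq:exchange}, we get
$a_p\in\cl_{k_p}(S;\sel_{<p}(L))$, so the accessible state $(S;\sel(L))$
is redundant. This is impossible. Hence inserting a result does not
change $\sel(L)$.

Now let the new entry be a request. If no entry becomes unselected, then
by \eqref{eq:count} the new one is not selected, and $\sel(L)$ does not
change. If entry $p$ becomes unselected, then $a\notin L_p$ by
\eqref{eq:exchange}, so the new entry is selected. Thus $(a,k)$ replaces
$(a_p,k_p)$ in $\sel(L)$. Since $k\leq k_p$ and $a\in\Args$, this is a
basic step by \eqref{eq:span} and \eqref{eq:exchange}. The claim follows.

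\subsubsection{Simulation.}
For the initial state, list its tokens by level, as requests. They are
covered. They are all selected, since otherwise \eqref{eq:span} would
make the initial state redundant.

Now let $L$ represent $(S;\beta,(b,\ell))$, and consider a rule applied
to the token $(b,\ell)$.

\paragraph{Rule \Shift.}
Let the new token be $(cb+e,\ell')$. The space $\cl_\ell(S;\beta)$ is
spanned by $E_S$, $1$, $y_1,\ldots,y_\ell$ and the tokens of $\beta$ of
level at most $\ell$, followed by some variables $v_1,\ldots,v_r$. Here
each $v_i$ has a definition $v_i=f_i(\bar u_i)$ whose arguments lie in
the span of the generators preceding $v_i$.

Insert successively the requests $\bar u_1$, the result $v_1$, the
requests $\bar u_2$, and so on up to $v_r$. Give them level $\ell$, and
place them in this order just before the old entries of level at least
$\ell$. The new results are legitimate, and the new requests are covered
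by $\beta$ alone. By the insertion claim, the enlarged list still
represents $(S;\beta,(b,\ell))$.

The old requests of level below $\ell$ are also covered by $\beta$ alone.
For an old request $p$ of level at least $\ell$, the space $L_p$ now
contains every $v_i$. So $e$ lies in the span of $L_p$ and the tokens of
$\beta$ of level at most $\ell$. In covering this request we can
therefore replace $b$ by $cb+e$, whose level $\ell'$ is at most $\ell$.
Hence the enlarged list represents $(S;\beta,(cb+e,\ell'))$.

\paragraph{Rules \Spend\ and \Close.}
Apply \eqref{eq:count} to $\beta$, with $E_S+\lin b$ in place of $E_S$.
It shows that at most $|\beta|$ requests satisfy
$a_p\notin L_p+\lin b$. But $|\beta|+1$ requests are selected. So for
some selected $p$ we have $b=ca_p+e$, with $c\neq0$ and $e\in L_p$. By
\eqref{eq:span}, the token $(a_p,k_p)$ of $(S;\sel(L))$ can be shifted to
the form $b$.

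If the rule is \Close, this gives a basic step to a closed state,
contrary to our assumption. So the rule is \Spend. Put $S'=S\cup\{b\}$,
and let $\gamma$ be $\sel(L)$ without entry $p$. The state $(S';\gamma)$
is accessible.

Since $E_{S'}\supseteq E_S+\lin b$, the sequence $L$ is also a list for
$S'$. As such it is covered by $\beta$, and its selected entries are
among those of $\gamma$. If an entry of $\gamma$ were no longer selected,
then \eqref{eq:span} would make $(S';\gamma)$ redundant. So the selected
entries are exactly those of $\gamma$, and $L$ represents $(S';\beta)$.
\qed

\subsection{Proof of Hardness (Theorem~\ref{th:main})}\label{app:hard}

Take a 3-CNF formula over $p_1,\ldots,p_r$, with satisfying assignments
$\alpha$ and $\omega$. Delete its tautological clauses, and then add the
clauses $C_i=p_i\vee\neg p_i$ for $1\leq i\leq r$. This does not change
the satisfying assignments. Say that a satisfying assignment $\gamma$ can
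be \emph{flipped at $i$} if changing $p_i$ gives another one. This holds
exactly when every clause other than $C_i$ contains a literal that is
true in $\gamma$ and whose variable is not $p_i$.

The branch has meta-variables $\bar X=X_0,X_1,\ldots,X_r$ and no
eigenvariables. For a literal $l$ on $p_i$, let $T_l$ be $X_i$ if $l$ is
true in $\alpha$, and $g_l(\bar X)$ otherwise. For each $i$ and each
clause $C\neq C_i$, let $Q_{C,i}$ be $g_{C,i}(\bar X)$. All the symbols
$g_l$ and $g_{C,i}$ are free and distinct. The equations are as follows,
each with a free head symbol of its own:
\begin{align}
  f_{l,C,i}(T_l)&=Q_{C,i}
    &&\mbox{for $l\in C$ with variable other than $p_i$,}\label{eq:h1}\\
  f_i\bigl(X_0,(Q_{C,i})_{C\neq C_i}\bigr)&=T_{p_i}-T_{\neg p_i}
    &&\mbox{for $1\leq i\leq r$,}\label{eq:h2}\\
  f_0\bigl((T_l)_{l\text{ true in }\omega}\bigr)&=X_0.\label{eq:h3}
\end{align}
This branch has polynomial size.

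Flatten it, writing $t_l$ and $q_{C,i}$ for the variables that stand for
$T_l$ and $Q_{C,i}$. Each symbol has one definition, so no Ackermann
clause is needed. The set $H$ just equates the variable naming each
left-hand side with the corresponding right-hand side. It is satisfiable,
and with $E=E_\emptyset$, the forms $1$, $x_0$, $t_l$ and $q_{C,i}$ are a
basis of $\Omega/E$. The set $\Args$ consists of elements of this basis
other than $1$. Both $\PP$ and $K_\emptyset$ lie in $E+\lin1$, which is
contained in every closure. So, while $S=\emptyset$, a basic step ending
in \Spend\ or \Close\ is possible only in a redundant state.

For a satisfying assignment $\gamma$, let $\Sigma_\gamma$ be the state
with $S=\emptyset$ whose tokens are $x_0$ and the $t_l$ with $l$ true in
$\gamma$. The initial state is $\Sigma_\alpha$. The state $\Sigma_\omega$
is redundant by \eqref{eq:h3}. For $\gamma\neq\omega$, we compute for
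each token the closure $D$ of the other tokens.

For the token $x_0$, the space $D$ is spanned by $E$, $1$, the other
tokens, and the $q_{C,i}$ that \eqref{eq:h1} yields from them. No other
definition applies. Those of the symbols $g$ and those of \eqref{eq:h2}
need $x_0$, and that of \eqref{eq:h3} needs some $t_l$ with $l$ false in
$\gamma$. So $x_0\notin D$, and the only element of $\Args$ to which
$x_0$ can be shifted is itself.

For a token $t_l$ with $l$ a literal on $p_i$, the space $D$ is spanned
by
\begin{itemize}
\item $E$, $1$ and the other tokens;
\item the $q_{C,j}$ such that $C$ contains a literal that is true in
  $\gamma$ and whose variable is neither $p_i$ nor $p_j$;
\item the form $t_{p_i}-t_{\neg p_i}$, if $\gamma$ can be flipped at $i$.
\end{itemize}
These forms are in $D$ by \eqref{eq:h1} and \eqref{eq:h2}. We check that
their span is closed. The only forms $t_{l'}$ in it are the other
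tokens. So \eqref{eq:h1} gives nothing more, and neither \eqref{eq:h3}
nor the definitions of the symbols $g$ apply, as they need $t_{p_i}$ or
$t_{\neg p_i}$. For $j\neq i$, equation \eqref{eq:h2} needs $q_{C_i,j}$,
which is absent. For $j=i$, it applies exactly when $\gamma$ can be
flipped at $i$.

So $t_l\notin D$. The only elements of $\Args$ to which $t_l$ can be
shifted are itself and, when $\gamma$ can be flipped at $i$, the form of
the opposite literal.

Thus, for $\gamma\neq\omega$, the state $\Sigma_\gamma$ is neither closed
nor redundant, and its non-trivial basic steps are exactly the flips of
$\gamma$. Basic steps therefore lead from $\Sigma_\alpha$ to a closed
state if and only if flips lead from $\alpha$ to $\omega$. By
Lemma~\ref{lem:flat} and Theorems~\ref{th:complete} and~\ref{th:basic},
this holds if and only if the branch has a refuter. \qed

\subsection{Proof of Undecidability over the Integers (Theorem~\ref{th:int})}
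\label{app:int}

It is undecidable whether a finite system of equations of the forms
$n_i=1$, $n_i+n_j=n_k$ and $n_in_j=n_k$ has a solution in
$\Z$~\cite{Mat93}. Given such a system, take eigenvariables
$y_1,\ldots,y_4$. For each unknown $n_i$, take meta-variables $U_i$ of
level $1$ and $V_i$ of level $2$, and the implications
\[y_1=0\rightarrow U_i=0,\qquad y_2=0\rightarrow V_i=0,\qquad
  y_1=y_2\rightarrow U_i=V_i.\]
For the three kinds of equation, take respectively
\[0=0\rightarrow U_i=y_1,\qquad 0=0\rightarrow U_i+U_j=U_k,\qquad
  y_2=U_i\rightarrow V_j=U_k.\]
Consider an instantiation without free symbols. It makes the first group
valid exactly when $U_i$ and $V_i$ denote $n_iy_1$ and $n_iy_2$, for some
integers $n_i$. It then makes the second group valid exactly when these
integers solve the system.

Write all the implications as $e_l=0\rightarrow h_l=0$, for
$1\leq l\leq r$. The branch consists of
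\[1\leq y_4,\qquad y_4\leq r,\qquad f(y_3,y_4)=0,\qquad g(y_3,y_4)\neq0,\]
together with $f(y_3,l)=e_l$ and $g(y_3,l)=h_l$ for $1\leq l\leq r$. Every
model of an instance of this branch falsifies the implication numbered
$y_4$. So a solution of the system gives a refuter.

Conversely, suppose that the system has no solution, and let $\rho$ be
any instantiation. First interpret every free function symbol as the
constant $0$. The terms of $\rho$ then denote affine functions with
integer coefficients. So some implication $l$ fails for some values of
$y_1$ and $y_2$; fix these values. Give $y_3$ a value different from that
of every subterm of the terms of $\rho$, none of which contains $y_3$ or
$y_4$. Now redefine $f(y_3,\cdot)$ and $g(y_3,\cdot)$ on $1,\ldots,r$ as
the equations of the branch require. This does not change the value of
any term of $\rho$. With $y_4=l$ we obtain a model of the instantiated
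branch, so $\rho$ is not a refuter. \qed

\end{document}
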